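\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\HC}{\mathsf{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Distributed Learning with Locally Bounded Adversaries and Weak Signals:\\ The Optimal Speed-Up on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ agents observes private signals about an unknown state of the world, and some of the agents are Byzantine. Known conditions on the network ensure that the non-faulty agents eventually learn the state. We ask how much sooner they can learn it than a single agent would. We assume that degrees are at most $d$, that each non-faulty agent has at most $f$ faulty in-neighbors, that the adversary cannot see future signals, and that signals are binary with bias $\delta\le 1/\log n$.

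For all fixed $f\ge1$ and $d\ge 16f+7$, we show that the best speed-up over all networks and all algorithms is
\[
\Theta\Bigg(\bigg(\frac{\log n}{(\log\log n)^{2^f}}\bigg)^{1/(2^f-1)}\Bigg).
\]
The impossibility part holds for every fixed degree bound and for general weak signals, and the attack only forges sensor readings. It extends to a total of just $f$ faulty agents, of unrestricted out-degree, for algorithms that know neither the topology nor the senders of their messages. This class includes the algorithm analyzed by Vyavahare, Su and Vaidya, and the limit persists even when every source component of every reduced graph has $\Omega(n)$ agents.
\end{abstract}

\section{Introduction}

Agents in a network cooperate on an inference task for two reasons. They may be unable to identify the state of the world alone, and they may wish to identify it sooner. In the non-Bayesian learning model of Jadbabaie et al.~\cite{JMST}, agents repeatedly observe private signals and talk to their neighbors. When all agents are reliable, both convergence and its speed are well understood; see, e.g., \cite{NOU}. In particular, $n$ equally informed agents who pool weak signals need about $n$ times fewer signals each than one agent does.

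Su and Vaidya \cite{SV} brought Byzantine agents into this model. Vyavahare, Su and Vaidya \cite{VSV} proved that the rule of \cite{SV} succeeds whenever every source component of every reduced graph can identify the state. Their asymptotic bound is proportional to a constant $C_1$, the least total Kullback--Leibler information in a source component, times a very small factor that depends on the network. Mitra, Richards and Sundaram \cite{MRS} gave a simpler rule that tolerates $f$ faulty agents in every neighborhood, with an asymptotic rate given by the information of a single agent. Optimal error exponents are known when the total number of faults is bounded and there is a fusion center \cite{RYM}, or messages are signed \cite{MC}. In the latter setting, pooling retains almost its full benefit on well-connected networks.

It is natural to hope that the guarantee of \cite{VSV} can be improved to learning in about $1/C_1$ iterations, up to communication delays. We show that this fails by a factor of $n^{1-o(1)}$ for sufficiently weak signals, and we determine what cooperation can achieve. Put
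\begin{equation}
L_f(n)=\bigg(\frac{\log n}{(\log\log n)^{2^f}}\bigg)^{1/(2^f-1)} .
\label{eq:L}
\end{equation}
Consider binary signals of bias $\delta\le1/\log n$, from which one agent learns in $\Theta(\delta^{-2})$ iterations. Fix $f\ge 1$, and allow $f$ faulty in-neighbors per agent, controlled by an adversary that cannot see future signals.
\begin{itemize}
\item On \emph{every} network of bounded degree, \emph{every} algorithm needs $\Omega(\delta^{-2}/L_f(n))$ iterations (Theorem~\ref{thm:lower}).
\item On an explicit network of degree at most $16f+7$, $O(\delta^{-2}/L_f(n))$ iterations suffice (Theorem~\ref{thm:upper}).
\item For algorithms that know neither the topology nor their senders, the lower bound holds with only $f$ faulty agents in total, on networks with $C_1=\Omega(n\delta^2)$ (Corollary~\ref{cor:total}).
\end{itemize}
So the optimal speed-up has order $\log n/(\log\log n)^2$ for $f=1$. It is $(\log n)^{1/3-o(1)}$ for $f=2$ and $(\log n)^{1/7-o(1)}$ for $f=3$.

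The closest earlier lower bounds that we know use the contamination argument of Huber \cite{Huber}, as applied to Byzantine sensors in \cite{MMT} and to untrusted batches in \cite{QV}. Each agent is made faulty independently with some probability $p$, and its data are forged so that the two hypotheses give the same mixture. This limits the speed-up to $O(p^{-2})$. On the network of Theorem~\ref{thm:upper}, however, independent faults typically violate the local bound unless $p=O(n^{-1/(f+1)})$, so the argument gives only a polynomial limit. We keep the idea of matching mixtures, but we place the faults dependently and control their posterior distribution throughout the execution.

\subsection{Preview}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower} describes the attack (Algorithm~\ref{alg:attack}), proves the thinning lemma on which it rests (Lemma~\ref{lm:thin}), and derives the lower bound. Section~\ref{sec:upper} gives the matching network and learning rule (Algorithm~\ref{alg:learn}), followed by the consequence for the setting of \cite{VSV}. Section~\ref{sec:conclusion} concludes.

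\section{Problem Formulation}
\label{sec:model}

The agents $\calV=\{1,\dots,n\}$ communicate over a directed network $G=(\calV,\calE)$. The network has \emph{degree at most $d$} if all in-degrees and out-degrees are at most $d$, where $d\ge1$. The true state $\theta^*$ lies in a finite set $\Theta$. In iteration $t$, agent $i$ observes a signal $s^i_t$ from a finite set, with law $\ell_i(\cdot|\theta^*)$, independently across agents and iterations. The agents then exchange messages synchronously, and each outputs an estimate of $\theta^*$, such as a maximizer of its belief. Unless stated otherwise, algorithms may use the topology, all likelihoods, the identities of senders, randomness and messages of any length.

A set $\calF$ of faulty agents is fixed before the execution. It is \emph{$f$-local} if every agent outside $\calF$ has at most $f$ in-neighbors in $\calF$. Faulty agents behave arbitrarily and are coordinated by a \emph{causal} adversary. In iteration $t$ this adversary knows $\theta^*$ and all messages and signals up to and including iteration $t$, but no later signals.

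\begin{definition}
The learning time $T_f(G)$ is the least $t$ for which some algorithm has the following guarantee. For every state, every $f$-local set and every causal adversary, each non-faulty agent's estimate at iteration $t$ is wrong with probability at most $1/3$.
\end{definition}

The lower bound requires only that one pair of states be hard to separate.

\begin{assumption}
\label{as:weak}
There are distinct states $\theta_+,\theta_-$ such that, for every agent $i$ and signal $\omega$,
\[
|\ell_i(\omega|\theta_+)-\ell_i(\omega|\theta_-)|\le\delta\,\big(\ell_i(\omega|\theta_+)+\ell_i(\omega|\theta_-)\big).
\]
\end{assumption}

The main example is that of \emph{binary signals of bias $\delta$}. Here $\Theta=\{\theta_+,\theta_-\}$, and every signal lies in $\{-1,1\}$ and has mean $\sigma\delta$ under $\theta_\sigma$, where $\sigma=\pm$. An isolated agent then has learning time $\Theta(\delta^{-2})$, so we call $\delta^{-2}/T_f(G)$ the \emph{speed-up} of $G$.

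Logarithms are natural. The symbols $c_f,C_f$ denote positive constants that depend only on $f$ and may change between statements. Throughout, $f\ge1$ and $n$ is sufficiently large in terms of $f$. Products and exponentials of vectors are taken entrywise, and $e_j$ is the $j$-th unit vector.

\section{A lower bound on the learning time with faulty agents}
\label{sec:lower}

We describe the attack for binary signals; the general case is reduced to this one in Theorem~\ref{thm:lower}. Every faulty agent will run the prescribed algorithm, but on signals that may be forged. We call the signal that an agent feeds to the algorithm its \emph{report}. The goal is to give the array of all reports almost the same law under $\theta_+$ and $\theta_-$.

Let $\Gamma$ be the undirected graph on $\calV$ in which $j\sim k$ if $j\ne k$ have a common out-neighbor in $G$. Its degrees are at most $d^2$, and any union of $f$ independent sets of $\Gamma$ is $f$-local. For a vector $x$ of positive \emph{weights}, the \emph{hard-core law} $\HC_x$ gives each independent set $I$ of $\Gamma$ probability proportional to $x^I=\prod_{k\in I}x_k$. Let $A$ be the adjacency matrix of $\Gamma$, and put
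\[
\kappa=\frac1{8d^2},\qquad B=\sum_{k\ge0}(4\kappa A)^k .
\]
The matrix $B$ is nonnegative, its diagonal entries are at least $1$, and its row sums are at most $2$.

Define $\lambda>1$ and $z_1,\dots,z_{f+1}$ by
\begin{equation}
z_1=\frac{\log\lambda}{22f},\qquad z_{r+1}=\lambda z_r^2,\qquad z_{f+1}=\lambda^{2^f-1}z_1^{2^f}=\log n .
\label{eq:z}
\end{equation}
For large $n$ we have $4\le z_1\le\dots\le z_{f+1}$ and $z_1^{2^f}\le\lambda$. The last inequality gives $\log\lambda\ge2^{-f}\log\log n$, and hence $\lambda\le C_fL_f(n)$. Set
\[
a=\frac{\kappa}{288f\sqrt\lambda},\qquad \tau=\frac{a^2}{\delta^2},\qquad
\eta_r=\sqrt{\frac{z_r}{\tau}},\qquad \varepsilon_r=2f\eta_r^2,\qquad x_0=\frac{\kappa}{4f}.
\]
The attack lasts $\lfloor\tau\rfloor$ iterations, and $\tau\ge c_f/(d^4\delta^2L_f(n))$. Since $\lambda z_f\le\log n$, we have $\eta_f^2\le(288f/\kappa)^2\delta^2\log n$. In this section we assume $\delta\le c_f/(d^2\sqrt{\log n})$, with $c_f$ so small that
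\begin{equation}
3\delta\le\eta_1\le\dots\le\eta_f,\qquad f\eta_f^2\le\tfrac14 .
\label{eq:eta}
\end{equation}
We also record the identity
\begin{equation}
36fa\sqrt{z_{r+1}}=\kappa z_r/8\qquad(1\le r\le f).
\label{eq:threshold}
\end{equation}

The adversary keeps $f$ hidden independent sets $I_1,\dots,I_f$, called \emph{layers}, and forges only the signals of their members. Layers shrink over time. An agent that leaves all layers remains faulty, but reports genuine signals from then on. The adversary also keeps weight vectors $x^{\sigma,r}$ for both $\sigma=\pm$. These will describe the posterior law of layer $r$ under $\theta_\sigma$.

\begin{algorithm}
\caption{The attack when the true state is $\theta_{\sigma^*}$}
\label{alg:attack}
Set $x^{\sigma,r}_k=x_0$ and $Y^{\sigma,r}_k=0$ for all $\sigma=\pm$, $1\le r\le f$ and $k\in\calV$. Draw $I_1,\dots,I_f$ independently from the hard-core law with all weights $x_0$, and let $\calF=I_1\cup\dots\cup I_f$.

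For $t=1,\dots,\lfloor\tau\rfloor$, and within each iteration for $j=1,\dots,n$, perform the following \emph{step of $j$}.
\begin{enumerate}
\item[(S1)] For all $\sigma,r$, put
\[
w^{\sigma,r}=2\varepsilon_r+\one\{x_j^{\sigma,r}>\kappa/2\},\qquad
\tilde x^{\sigma,r}=x^{\sigma,r}\exp(-w^{\sigma,r}Be_j+\varepsilon_re_j),
\]
and let $\pi^{\sigma,r}$ be the probability that $j\in I$ under $\HC_{\tilde x^{\sigma,r}}$.
\item[(S2)] Put $v^{\sigma,1}=\rho$ and $v^{\sigma,r+1}=\dfrac{\eta_{r+1}}{3\delta}\,\tilde x^{\sigma,r}_jv^{\sigma,r}$ for $r<f$, where $\rho>0$ solves
\begin{equation}
\sum_{\sigma=\pm}\sum_{r=1}^f\artanh(\pi^{\sigma,r}v^{\sigma,r})=2\artanh\delta .
\label{eq:balance}
\end{equation}
For $\omega=\pm1$ and independent sets $J_1,\dots,J_f$, define the law
\begin{equation}
Q^\sigma(\omega,J_1,\dots,J_f)\propto(1+\sigma\delta\omega)\prod_{r=1}^f\HC_{\tilde x^{\sigma,r}}(J_r)\,(1-\sigma v^{\sigma,r}\omega)^{\one\{j\in J_r\}} .
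\label{eq:Q}
\end{equation}
\item[(S3)] Replace each $I_r$ by a random subset $J_r\subseteq I_r$ so that, given the earlier reports, $(J_1,\dots,J_f)$ has its marginal law under $Q^{\sigma^*}$.
\item[(S4)] If $j\in J_1\cup\dots\cup J_f$, draw its report $\omega$ from $Q^{\sigma^*}(\cdot\,|J_1,\dots,J_f)$. Otherwise $\omega=s^j_t$.
\item[(S5)] For all $\sigma,r$, let the new $x^{\sigma,r}$ be $\tilde x^{\sigma,r}$ with entry $j$ multiplied by $1-\sigma v^{\sigma,r}\omega$. Add $-\sigma\tilde x_j^{\sigma,r}v^{\sigma,r}\omega$ to $Y_j^{\sigma,r}$.
\item[(S6)] If $Y^{\sigma,f}_j>\kappa z_f/8$ for some $\sigma$, \emph{abort}: no more steps are executed, and all later reports are genuine.
\end{enumerate}
\end{algorithm}

Each $v^{\sigma,r}$ is a positive multiple of $\rho$. The left side of \eqref{eq:balance} therefore increases continuously from $0$ to $\infty$ on its domain, and $\rho$ exists and is unique. The quantities $x,\tilde x,\pi,v,Y$ are functions of the reports alone, and they are the same functions under both states.

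It helps to view a weight as an account, $v$ as the fraction of it that is bet on the next report, and $Y$ as the net gain. Equation~\eqref{eq:balance} says that the bets together cancel the evidence in that report. An account that grows too large is \emph{cut} in (S1), by which we mean that the indicator there equals $1$. A cut also depletes nearby accounts, so cuts in layer $1$ must be rare. To arrange this, layer $r+1$ bets on the gain of layer $r$. A large gain in one layer then forces a much larger gain in the next, and in the last layer such a gain is improbable. Bounding a gain through the capital of a strategy that bets on it is a standard device \cite{ShV}.

\subsection{Properties of $\HC_x$}

Write $N[j]$ for $j$ together with its neighbors in $\Gamma$. We have $\HC_x(j\in I)=x_j\HC_x(I\cap N[j]=\emptyset)$. If all weights are at most $\kappa$, a union bound gives
\begin{equation}
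\tfrac34x_j\le\HC_x(j\in I)\le x_j .
\label{eq:marginal}
\end{equation}

We say that $\HC_x$ can be \emph{thinned} to $\HC_{x'}$ if there is a coupling of $I\sim\HC_x$ and $J\sim\HC_{x'}$ with $J\subseteq I$. By Strassen's theorem \cite{Strassen}, this holds exactly when no function that is increasing under inclusion has a larger mean under $\HC_{x'}$ than under $\HC_x$. Lowering one weight need not be a thinning, because it makes the neighboring agents more likely to be in $I$. The next lemma shows that a summable reduction of the other weights corrects this. Its proof uses the vertex-deletion recursion familiar from \cite{ScS,Weitz}.

\begin{lemma}
\label{lm:thin}
Let $x\in(0,\kappa]^{\calV}$, $j\in\calV$ and $0\le w'\le w$. Then $\HC_x$ can be thinned to $\HC_{x\exp(-c)}$, where $c=wBe_j-w'e_j$.
\end{lemma}

\begin{proof}
We have $c\ge0$ and
\begin{equation}
c-4\kappa Ac=(w-w')e_j+4\kappa w'Ae_j\ge0 .
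\label{eq:c}
\end{equation}
Fix an increasing function $\varphi$. The derivative in $s$ of its mean under $\HC_{x\exp(-sc)}$ is $-\sum_kc_k\Cov(\varphi,\one\{k\in I\})$. The weights stay in $(0,\kappa]$ for $s\in[0,1]$. So it suffices to prove $\sum_kc_k\Cov(\varphi,\one\{k\in I\})\ge0$ under $\HC_x$ for every $x\in(0,\kappa]^\calV$.

For $U\subseteq\calV$, let $Z_U$ be the sum of $x^I$ over independent sets $I\subseteq U$, and let $m_U$ be the mean of $\varphi$ given $I\subseteq U$. For $k\in U$, put
\[
D_k^U=\frac1{Z_\calV}\sum_{I:\,k\in I\subseteq U}x^I\big(\varphi(I)-\varphi(I\setminus k)\big),\qquad D_k=D_k^\calV .
\]
Then $0\le D^U_k\le D_k$. The vector $u=\sum_{l\ge0}(\kappa A)^lD$ is nonnegative and satisfies $u=D+\kappa Au$. Splitting according to whether $k\in I$ gives $Z_U=Z_{U\setminus k}+x_kZ_{U\setminus N[k]}$ and
\begin{equation}
\frac{Z_U}{Z_\calV}(m_U-m_{U\setminus k})=D^U_k-R^U_k,\qquad
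R_k^U=x_k\frac{Z_{U\setminus N[k]}}{Z_\calV}\big(m_{U\setminus k}-m_{U\setminus N[k]}\big).
\label{eq:recursion}
\end{equation}

We show by induction on $|U|$ that $|R^U_k|\le\kappa(Au)_k$. This bound implies that the left side of the first identity in \eqref{eq:recursion} has absolute value at most $u_k$. Pass from $U\setminus k$ to $U\setminus N[k]$ by deleting the neighbors of $k$ one at a time; if there are none, $R_k^U=0$. By induction, deleting $l$ from an intermediate set $U'$ changes the mean by at most
\[
u_lZ_\calV/Z_{U'}\le u_lZ_\calV/Z_{U\setminus N[k]} .
\]
Summing over $l\sim k$ and using $x_k\le\kappa$ completes the induction.

Taking $U=\calV$ gives $m_\calV-m_{\calV\setminus k}\ge D_k-\kappa(Au)_k=u_k-2\kappa(Au)_k$. Since $\HC_x(k\notin I)\in[\frac12,1]$,
\[
\Cov(\varphi,\one\{k\in I\})=\HC_x(k\notin I)\,(m_\calV-m_{\calV\setminus k})\ge\tfrac12u_k-2\kappa(Au)_k .
\]
Multiply by $c_k$ and sum. As $A$ is symmetric, the sum is at least $\frac12\sum_ku_k(c-4\kappa Ac)_k$, which is nonnegative by \eqref{eq:c}.
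\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:attack}}

We first show that the bets stay small until the attack aborts. This part is deterministic.

\begin{lemma}
\label{lm:bets}
For every sequence of reports, all weights stay in $(0,\kappa]$. In every executed step of an agent $j$, and for all $\sigma,r$,
\[
\pi^{\sigma,r}v^{\sigma,r}\le\tilde x_j^{\sigma,r}v^{\sigma,r}\le3\delta,\qquad v^{\sigma,r}\le\eta_r .
\]
\end{lemma}

\begin{proof}
Let $K_k^{\sigma,r}$ count the cuts of $x_k^{\sigma,r}$ so far. We use induction over steps, with the additional claim that $K_k^{\sigma,r}\le z_r-1$ for all $k,\sigma,r$ before each executed step. Consider a step of $j$.

\emph{Total shrinkage.} After (S1), all counts satisfy $K^{\sigma,r}_k\le z_r$, and each agent has had at most $\tau$ steps. So all executions of (S1) up to now have together lowered $\log x_k^{\sigma,r}$ by at most
\begin{equation}
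\sum_lB_{kl}\,(2\varepsilon_r\tau+z_r)\le2(4f+1)z_r\le10fz_r .
\label{eq:shrink}
\end{equation}

\emph{The bets.} By \eqref{eq:balance} and $\delta\le\frac12$, we have $\pi^{\sigma,r}v^{\sigma,r}\le2\artanh\delta\le\frac94\delta$. With \eqref{eq:marginal}, this gives the first two stated inequalities. Then (S2) gives $v^{\sigma,r}\le\eta_r$ for $r\ge2$.

For $r=1$, each earlier step of $j$ multiplied the product $x_j^{+,1}x_j^{-,1}$ in (S5) by a factor of at least $1-\eta_1^2\ge e^{-2\eta_1^2}$. By \eqref{eq:shrink} and \eqref{eq:z},
\[
\tilde x_j^{+,1}\tilde x_j^{-,1}\ge x_0^2e^{-20fz_1-2z_1}\ge x_0^2/\lambda .
\]
One of these two weights is therefore at least $x_0/\sqrt\lambda$. Hence $\rho\le3\delta\sqrt\lambda/x_0=1/(24\sqrt\tau)\le\eta_1$.

\emph{The weights.} No weight increases in (S1), and a cut divides the weight by at least $e$. Thus $\tilde x_j^{\sigma,r}\le\kappa/2$. Since $v^{\sigma,r}\le\frac12$, all weights lie in $(0,\kappa]$ after (S5).

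\emph{The counts.} Suppose that the step does not abort. We claim that for all $k,\sigma,r$,
\begin{equation}
Y_k^{\sigma,r}\le\kappa z_r/8 .
\label{eq:gain}
\end{equation}
For $r=f$ this follows from (S6). Let $r<f$. By (S2), the sum of $-\sigma v^{\sigma,r+1}\omega$ over the steps of $k$ equals $\eta_{r+1}Y_k^{\sigma,r}/(3\delta)$. Using \eqref{eq:shrink} and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain
\[
\log\kappa\ge\log x_k^{\sigma,r+1}\ge\log x_0+\frac{\eta_{r+1}}{3\delta}Y_k^{\sigma,r}-z_{r+1}-10fz_{r+1}.
\]
Now $\log(\kappa/x_0)=\log(4f)\le fz_{r+1}$. It follows that
\[
Y_k^{\sigma,r}\le36f\delta z_{r+1}/\eta_{r+1}=36fa\sqrt{z_{r+1}},
\]
which is \eqref{eq:gain} by \eqref{eq:threshold}.

Finally, $x_k^{\sigma,r}$ equals $x_0+Y_k^{\sigma,r}$ minus all its decreases in (S1). Each cut decreases it by at least $(1-1/e)\kappa/2\ge\kappa/4$. The weight is positive and $x_0\le\kappa/4$, so
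\[
K_k^{\sigma,r}\le1+4Y_k^{\sigma,r}/\kappa\le1+z_r/2\le z_r-1 .\qedhere
\]
\end{proof}

In particular, \eqref{eq:Q} defines a probability law in every executed step.

\begin{lemma}
\label{lm:step}
Let the true state be $\theta_\sigma$, and condition on the reports preceding an executed step. Then $I_1,\dots,I_f$ are independent with laws $\HC_{x^{\sigma,r}}$, and (S3) can be carried out. The law of the next report does not depend on $\sigma$, and its mean lies in $[-\delta,\delta]$.
\end{lemma}

\begin{proof}
The claim about the layers holds initially. Assume that it holds before a step of $j$, and omit the superscript $\sigma$. We use the following fact. A law on $\{-1,1\}$ proportional to $\prod_l(1+b_l\omega)$, with $|b_l|<1$, has mean $\tanh(\sum_l\artanh b_l)$, whose absolute value is at most $\sum_l|b_l|$.

Under $Q$, the conditional law of $J_r$ given $J_1,\dots,J_{r-1}$ is proportional to
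\[
\HC_{\tilde x^r}(J_r)\sum_{\omega}\Xi(\omega)(1-\sigma v^r\omega)^{\one\{j\in J_r\}},
\]
where $\Xi$ is the probability law with
\[
\Xi(\omega)\propto(1+\sigma\delta\omega)\prod_{l<r}(1-\sigma v^l\omega)^{\one\{j\in J_l\}}\prod_{l>r}(1-\sigma\pi^lv^l\omega).
\]
So this conditional law is hard-core. Its weights are $\tilde x^r$, with entry $j$ multiplied by $\xi=1-\sigma v^r\EE_\Xi[\omega]$. By Lemma~\ref{lm:bets} and \eqref{eq:eta}, $\Xi$ has at most $f$ factors, each with $|b_l|\le\eta_r$. Hence $|\xi-1|\le f\eta_r^2\le\frac14$ and $|\log\xi|\le\varepsilon_r$.

Apply Lemma~\ref{lm:thin} with $w=w^r$ and $w'=\varepsilon_r+\log\xi\in[0,w^r]$. It shows that $\HC_{x^r}$ can be thinned to this conditional law. Perform these thinnings for $r=1,\dots,f$ in turn, with fresh randomness. At its turn, $I_r$ is independent of $J_1,\dots,J_{r-1}$, so this implements (S3).

If $j$ lies in no $J_r$, then $Q(\omega|J_1,\dots,J_f)=(1+\sigma\delta\omega)/2$. This is the law of the genuine signal $s^j_t$, which is independent of everything used so far. Therefore $(\omega,J_1,\dots,J_f)$ has law $Q$ after (S4). By \eqref{eq:Q}, given $\omega$ the layers are independent and hard-core with the weights set in (S5). This continues the induction.

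Summing \eqref{eq:Q} over the layers shows that $\omega$ has mean
\[
\tanh\Big(\sigma\artanh\delta-\sigma\sum_r\artanh(\pi^{\sigma,r}v^{\sigma,r})\Big).
\]
By \eqref{eq:balance}, this is the same for both values of $\sigma$ and lies in $[-\delta,\delta]$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}
\label{thm:lower}
For every $f\ge1$ there is $c_f>0$ such that the following holds for all sufficiently large $n$. Let $G$ have $n$ agents and degree at most $d$, and let Assumption~\ref{as:weak} hold with $0<\delta\le c_f/(d^2\sqrt{\log n})$. Take any algorithm, any agent $i$ and any iteration
\[
t\le\frac{c_f}{d^4\,\delta^2\,L_f(n)} .
\]
Then there are a state, an $f$-local set $\calF\not\ni i$ and a causal adversary for which the estimate of $i$ at iteration $t$ is wrong with probability at least $2/5$. The faulty agents deviate only by forging their own signals.
\end{theorem}

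\begin{proof}
Choose $c_f$ so that \eqref{eq:eta} holds and $t\le\tau$. First let the signals be binary of bias $\delta$, and run Algorithm~\ref{alg:attack}. It uses no future signals, and it forges only signals of agents in the $f$-local set $\calF$.

We bound the probability of aborting. Each $Y_j^{\sigma,f}$ changes only in the at most $\tau$ steps of $j$. By Lemma~\ref{lm:bets}, each increment is the report times a coefficient that is determined by earlier reports and has absolute value at most $3\delta$. By Lemma~\ref{lm:step}, the conditional means of the increments add up to at most $3\delta^2\tau=3a^2\le3a\sqrt{\log n}$. By \eqref{eq:threshold}, the threshold in (S6) is $36fa\sqrt{\log n}$. The maximal form of the Azuma--Hoeffding inequality and a union bound over $j$ and $\sigma$ give
\[
\PP(\text{abort})\le2n\exp\Big(-\frac{(33a)^2\log n}{18\,\delta^2\tau}\Big)\le\frac1n .
\]
Until an abort, successive reports have the same conditional laws under both states, by Lemma~\ref{lm:step}. The two laws of the array of reports are therefore within total variation distance $1/n$.

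The execution is the fault-free execution of the algorithm on this array. So under one of the two states, the estimate computed at $i$ is wrong with probability at least $\frac12-\frac1{2n}$. By \eqref{eq:marginal}, $\PP(i\in\calF)\le fx_0\le1/32$. Thus, with probability at least $2/5$, agent $i$ is both non-faulty and wrong. The initial layers are independent of the signals. Conditioning on a suitable value of them gives the required fixed set $\calF$.

For general signals, let $\ell_j^\pm=\ell_j(\cdot|\theta_\pm)$. Consider the channel that turns a bit $b=\pm1$ into a signal with law
\[
\frac{\ell_j^++\ell_j^-}{2}+b\,\frac{\ell_j^+-\ell_j^-}{2\delta}.
\]
This is a probability law by Assumption~\ref{as:weak}, and a bit of mean $\sigma\delta$ produces a signal of law $\ell_j^\sigma$. For each genuine signal, the adversary samples the input bit from its conditional law given that signal. It runs the binary attack on these bits and passes each forged bit through the channel. The array of reports is then distributed as the array of bits passed through independent channels that do not depend on the state. This cannot increase total variation distance, and the proof ends as before.
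\end{proof}

\textbf{Remark:} The proof compares the laws of all reports together. The theorem therefore remains true if messages are signed, or if a trusted fusion center receives every report at once.

\section{Attaining the lower bound}
\label{sec:upper}

In this section the signals are binary of bias $\delta\le1/\log n$. Split the agents into $M=\lfloor n/(4f+1)\rfloor$ \emph{blocks} of size $4f+1$ or $4f+2$, and place the blocks at the vertices of a balanced binary tree. Join two agents in both directions if their blocks are equal or adjacent. The resulting network $G_n$ has degree at most $16f+7$. In each block, designate $4f+1$ members as \emph{sensors}.

Let $\calF\ne\calV$ be $f$-local. If a block contains a non-faulty agent, then this block and the adjacent blocks contain at most $f$ faulty agents in total. The adjacent blocks then contain non-faulty agents too. Since the tree is connected, every block has at most $f$ faulty members.

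Each block can therefore use the interactive consistency protocol of \cite{PSL}. On a complete network of more than $3f$ agents, at most $f$ of them faulty, this protocol takes $f+1$ rounds. It gives all non-faulty agents the same list of inputs, and the list is correct for every non-faulty agent.

Define
\[
s=\Big\lceil\frac{48f}{\delta^2L_f(n)}\Big\rceil,\qquad\alpha=\delta\sqrt s,\qquad
y_1=\log\frac{16^{f+1}f}{\alpha},\qquad y_{r+1}=\frac{6fy_r^2}{\alpha^2}.
\]
For large $n$ we have $48/\log n\le\alpha^2\le\frac14$ and $1\le y_1\le\log\log n$. The sequence $y_r$ is increasing, and \eqref{eq:L} gives
\begin{equation}
y_{f+1}=(6f/\alpha^2)^{2^f-1}y_1^{2^f}\le\tfrac18\log n .
\label{eq:ytop}
\end{equation}
Consequently $y_f\le\alpha\sqrt{\log n}\le\alpha^2/(2\delta)$. The function $h$ and the number $h_0$ used below are supplied by Lemma~\ref{lm:test}.

\begin{algorithm}
\caption{Learning on $G_n$}
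\label{alg:learn}
\begin{enumerate}
\item Run $2f+1$ phases, in the order $(f,-),(f,+),\dots,(1,-),(1,+)$, and then a final phase. In each phase, every sensor computes the sum $X$ of $s$ fresh signals. Its bit is $\one\{\sigma X\ge y_r/\delta\}$ in phase $(r,\sigma)$, and $\one\{X>0\}$ in the final phase.
\item After each phase, and before the next begins, every block runs interactive consistency on these bits. Signals observed meanwhile are discarded. The agreed bits form the \emph{table} of the block, with one row per sensor and one column per phase.
\item Flood all tables along the tree. From each adjacent block, an agent accepts the version sent by a majority of that block.
\item Output $\theta_+$ if the average of $h$ over the $M$ tables exceeds $h_0$, and $\theta_-$ otherwise.
\end{enumerate}
\end{algorithm}

The idea is that two sensors with extreme readings in opposite directions are unlikely to be both non-faulty, whichever state holds. After $f$ such pairs, the remaining sensors of the block can be trusted. Each pair must be extreme enough to outweigh everything that the adversary can fabricate later, and this causes the repeated squaring in $y_r$.

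\subsection{Properties of the tables}

Write $\PP_\sigma$ for probability under $\theta_\sigma$, and let $X$ be a sum of $s$ genuine signals. The following elementary estimates are proved in Appendix~\ref{app:binomial}.

\begin{lemma}
\label{lm:binomial}
Let $p_\sigma=\PP_\sigma(X>0)$ and $q_r=\PP_+(X\ge y_r/\delta)$ for $1\le r\le f$. Then
\[
p_+-p_-\ge\alpha/2,\qquad q_r\ge e^{-5y_r^2/\alpha^2},\qquad\PP_-(X\ge y_r/\delta)\le e^{-2y_r}q_r .
\]
\end{lemma}

By symmetry, a genuine bit in phase $(r,\sigma)$ equals $1$ with probability $q_r$ under $\theta_\sigma$, and with probability at most $e^{-2y_r}q_r$ under $\theta_{-\sigma}$. The lemma also gives
\begin{equation}
2y_r\ge y_1+2\sum_{k<r}\log(1/q_k)\qquad(1\le r\le f+1),
\label{eq:dominate}
\end{equation}
because for $r\ge2$ the right side is at most $(1+10f)y_{r-1}^2/\alpha^2$.

Consider the following way to generate one table under $\theta_\sigma$. A set $F$ of at most $f$ sensors is fixed. In each phase, the sensors outside $F$ produce fresh genuine bits. The sensors in $F$ then produce bits that are fixed functions of the entries generated so far. Let $\calP_\sigma$ be the convex hull of the finitely many laws obtained in this way. Its members correspond to choosing $F$ and the functions at random in advance.

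\begin{lemma}
\label{lm:test}
There are a function $h$ from tables to $[0,1]$ and a number $h_0$ with the following property. The mean of $h$ is at least $h_0+\frac12n^{-1/4}$ under every law in $\calP_+$, and at most $h_0-\frac12n^{-1/4}$ under every law in $\calP_-$.
\end{lemma}

\begin{proof}
Put $\gamma=\frac\alpha8\prod_{r=1}^f(q_r/4)^2$. By \eqref{eq:dominate} and \eqref{eq:ytop},
\[
\gamma\ge e^{-y_1}\prod_rq_r^2\ge e^{-2y_{f+1}}\ge n^{-1/4}.
\]
By the minimax theorem, as in the classical theory of tests between convex hulls \cite{LeCam}, it suffices to show that any $\nu_+\in\calP_+$ and $\nu_-\in\calP_-$ are at total variation distance at least $\gamma$. Suppose that their distance is smaller. We also use $\nu_\sigma$ for the joint law of the table and $F$.

We choose distinct sensors $j_1,\dots,j_{2f}$ in turn. Let $E_l$ be the event that $j_k$ has bit $1$ in the $k$-th phase for all $k\le l$. Put $b_l=\max_\sigma\nu_\sigma(E_l)$, so that $b_0=1$. We will ensure that
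\begin{equation}
b_l\ge(q_r/4)\,b_{l-1}\quad\text{when the $l$-th phase is }(r,\sigma).
\label{eq:chain}
\end{equation}
Suppose that this holds for the earlier phases. Then $b_{l-1}\ge2\gamma$, and so $\nu_\sigma(E_{l-1})\ge b_{l-1}-\gamma\ge b_{l-1}/2$. More than $2f$ sensors are still unused. One of them, which we call $j_l$, satisfies $\nu_\sigma(j_l\in F\mid E_{l-1})\le\frac12$. If $j_l\notin F$, its bit is fresh and equals $1$ with probability $q_r$. This proves \eqref{eq:chain}. Write $E=E_{2f}$ and $b=b_{2f}$, and note that $\alpha b/8\ge\gamma$.

Let phases $(r,-)$ and $(r,+)$ have positions $l-1$ and $l$. Applying \eqref{eq:chain} to these and all later phases gives $b\ge b_{l-2}\,16^{-r}\prod_{k\le r}q_k^2$. For either $\sigma$, it follows from \eqref{eq:dominate} that
\[
\nu_\sigma\big(E,\ j_{l-1}\notin F,\ j_l\notin F\big)\le b_{l-2}\,q_r^2e^{-2y_r}
\le b\,16^re^{-2y_r}\prod_{k<r}q_k^{-2}\le b\,16^fe^{-y_1}=\frac{\alpha b}{16f}.
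\]

Take an unused sensor $j^*$. If $j^*\in F$, then one of the $f$ chosen pairs is disjoint from $F$. Hence $\nu_\sigma(E,\ j^*\in F)\le\alpha b/16$. Let $E'$ be the event that $E$ occurs and $j^*$ has bit $1$ in the final phase. Then $|\nu_\sigma(E')-p_\sigma\nu_\sigma(E)|\le\alpha b/16$, and so
\[
\nu_+(E')-\nu_-(E')\ge p_+(b-\gamma)-p_-b-\frac{\alpha b}8\ge\frac{3\alpha b}{8}-\gamma\ge2\gamma .
\]
This contradicts the assumed bound on the distance.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:learn}}

\begin{theorem}
\label{thm:upper}
Let $f\ge1$, let $n$ be sufficiently large, and let the signals be binary of bias $0<\delta\le1/\log n$. Algorithm~\ref{alg:learn} on $G_n$ ends within $C_f/(\delta^2L_f(n))$ iterations. For every state, $f$-local set and causal adversary, all non-faulty agents output the true state with probability at least $1-e^{-c_f\sqrt n}$.
\end{theorem}

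\begin{proof}
The algorithm takes $(2f+1)(s+f+1)+O(\log n)$ iterations. This is within the stated bound, since $1/(\delta^2L_f(n))\ge\log n$. Every block has a non-faulty majority, so all non-faulty agents obtain the same $M$ agreed tables.

Let the state be $\theta_+$; the other case is symmetric. The adversary may correlate the tables, so we argue phase by phase. Fix a block and its set of faulty sensors, and put $P=2f+1$. Define functions $V_l$ of the first $l$ columns by backward induction, starting from $V_P=h$. Let $U_l$ be the minimum of $V_l$ over the faulty sensors' bits in column $l$. Let $V_{l-1}$ be the mean of $U_l$ over the genuine bits in that column.

The number $V_0$ is the mean of $h$ when the faulty sensors always choose minimizing bits. By Lemma~\ref{lm:test}, $V_0\ge h_0+\frac12n^{-1/4}$. On the actual table we have $V_l\ge U_l$, and therefore
\[
h\ge h_0+\tfrac12n^{-1/4}+\sum_{l=1}^P(U_l-V_{l-1}).
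\]
If the output is wrong, then for some $l$ the sum of $U_l-V_{l-1}$ over all blocks is at most $-Mn^{-1/4}/(2P)$.

Condition on the execution before the $l$-th phase. This fixes the first $l-1$ columns of every table. By causality, it reveals nothing about the genuine signals of that phase. The $M$ variables $U_l-V_{l-1}$ are then independent and centered, and each lies in an interval of length $1$. By Hoeffding's inequality, the probability of error is at most
\[
P\exp\Big(-\frac{Mn^{-1/2}}{2P^2}\Big)\le e^{-c_f\sqrt n}.\qedhere
\]
\end{proof}

For fixed $d$ and large $n$, a bias $\delta\le1/\log n$ meets the requirement of Theorem~\ref{thm:lower}. The two theorems thus determine the optimal speed-up.

\begin{corollary}
\label{cor:tight}
Fix $f\ge1$ and $d\ge16f+7$. As $n\to\infty$, uniformly over binary signals of bias $0<\delta\le1/\log n$,
\[
\min_GT_f(G)=\Theta\Big(\frac1{\delta^2L_f(n)}\Big),
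\]
where $G$ ranges over networks with $n$ agents and degree at most $d$.
\end{corollary}

We return to the setting of \cite{VSV}, where at most $f$ agents are faulty in total. With two states, a \emph{reduced graph} is obtained by deleting the faulty agents and then at most $2f$ further incoming links at each remaining agent. A \emph{source component} is a strongly connected set that no link of the reduced graph enters.

Call an algorithm \emph{oblivious} if each agent sends the same message on all outgoing links and acts only on $f$, its own index, likelihoods, signals and random bits, and the messages arriving on its numbered incoming links. In particular, it is not told who is at the other end of a link. The rule analyzed in \cite{VSV} is oblivious.

\begin{corollary}
\label{cor:total}
Let $f\ge1$, let $n$ be sufficiently large, and let the signals be binary of bias $0<\delta\le1/\log n$. For every oblivious algorithm and every $t\le c_f/(\delta^2L_f(n))$, there is a network with at most $n+f$ agents, only $f$ of them faulty, such that:
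\begin{enumerate}
\item every source component of every reduced graph has at least $\lfloor n/(4f+1)\rfloor$ agents, so that $C_1\ge c_fn\delta^2$;
\item for some state and causal adversary, some non-faulty agent is wrong at iteration $t$ with probability at least $2/5$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to $G_n$ to obtain an $f$-local set $\calF$ and an attack. Delete $\calF$ and add $f$ new faulty agents. At each non-faulty agent, replace the incoming links from $\calF$ by links from distinct new agents, keeping the link numbers. The new agents jointly simulate $\calF$. The views of the non-faulty agents have the same law as before, which proves the second claim.

In a reduced graph of the new network, each agent retains all but at most $3f$ of its in-neighbors from $G_n$. Blocks have more than $3f$ members. A source component that meets a block therefore meets each adjacent block, and hence all $M$ blocks. Each of its agents contributes a Kullback--Leibler divergence of $2\delta\artanh\delta\ge2\delta^2$ to the sum that defines $C_1$.
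\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For weak binary signals, locally bounded faults and a causal adversary, we determined up to constant factors how much a network of sufficiently large constant degree can shorten the time to learn. The answer is $L_f(n)$, and each additional fault per neighborhood roughly halves the exponent of $\log n$. For oblivious algorithms, the same limit applies with $f$ faulty agents in total. Large source components therefore do not by themselves make learning fast.

The dependence on the degree remains open. Theorem~\ref{thm:lower} allows a speed-up of order $d^4L_f(n)$, and we have not tried to optimize the power of $d$. It would also be useful to find the optimal speed-up for signals stronger than those treated here, and to identify which bounded-degree networks attain $L_f(n)$.

\begin{thebibliography}{99}

\bibitem{JMST} A.~Jadbabaie, P.~Molavi, A.~Sandroni and A.~Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76(1), 2012.

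\bibitem{NOU} A.~Nedi\'c, A.~Olshevsky and C.~A. Uribe. Fast convergence rates for distributed non-Bayesian learning. \emph{IEEE Transactions on Automatic Control}, 62(11), 2017.

\bibitem{SV} L.~Su and N.~H. Vaidya. Defending non-Bayesian learning against adversarial attacks. \emph{Distributed Computing}, 32, 2019. arXiv:1606.08883.

\bibitem{VSV} P.~Vyavahare, L.~Su and N.~H. Vaidya. Distributed learning with adversarial agents under relaxed network condition. arXiv:1901.01943, 2019.

\bibitem{MRS} A.~Mitra, J.~A. Richards and S.~Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.

\bibitem{RYM} X.~Ren, J.~Yan and Y.~Mo. Binary hypothesis testing with Byzantine sensors: Fundamental trade-off between security and efficiency. arXiv:1707.09592, 2017.

\bibitem{MC} A.~Mallick and I.~Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.

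\bibitem{Huber} P.~J. Huber. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36(6), 1965.

\bibitem{MMT} S.~Marano, V.~Matta and L.~Tong. Distributed detection in the presence of Byzantine attacks. \emph{IEEE Transactions on Signal Processing}, 57(1), 2009.

\bibitem{QV} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. In \emph{Innovations in Theoretical Computer Science}, 2018.

\bibitem{ShV} G.~Shafer and V.~Vovk. \emph{Game-Theoretic Foundations for Probability and Finance}. Wiley, 2019.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36(2), 1965.

\bibitem{ScS} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics}, 118, 2005.

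\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{ACM Symposium on Theory of Computing}, 2006.

\bibitem{PSL} M.~Pease, R.~Shostak and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2), 1980.

\bibitem{LeCam} L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lm:binomial}}
\label{app:binomial}

Let $\PP_0$ be the law of $s$ independent unbiased signs. The density of $\PP_\sigma$ with respect to $\PP_0$ is $(1-\delta^2)^{s/2}\exp(\sigma X\artanh\delta)$. On the event $E=\{X\ge y_r/\delta\}$, the density of $\PP_+$ is thus at least $e^{2y_r}$ times that of $\PP_-$. This is the third claim.

For the first claim, $\EE_0X^2=s$ and $\EE_0X^4\le3s^2$, so H\"older's inequality gives $\EE_0|X|\ge\sqrt{s/3}$. Since $s\ge2$ and $\alpha\le\frac12$,
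\[
p_+-p_-=(1-\delta^2)^{s/2}\,\EE_0\sinh(|X|\artanh\delta)\ge\Big(1-\frac{\alpha^2}2\Big)\frac{\alpha}{\sqrt3}\ge\frac\alpha2 .
\]

For the second claim, let $\PP'$ be the law of $s$ independent signs with mean $\mu=2y_r/(\delta s)$. We have $\mu\le1$ because $y_r\le\alpha^2/(2\delta)$. Chebyshev's inequality gives $\PP'(E)\ge1-\alpha^2/y_r^2\ge\frac12$. The Cauchy--Schwarz inequality gives $\PP'(E)^2\le\PP_0(E)(1+\mu^2)^s$. The event $E$ is increasing and $y_r^2/\alpha^2\ge4$, so
\[
q_r\ge\PP_0(E)\ge\tfrac14e^{-4y_r^2/\alpha^2}\ge e^{-5y_r^2/\alpha^2}.
\]
This completes the proof.

\end{document}
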